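# Stochastic Gradient Descent on the Diagonal Adaptive Kernel: Forgetting, Oracle Rates and a Threshold at Decay Exponent Two

Claude

*Autonomous unpublished manuscript*

## Abstract

The diagonal adaptive kernel model learns the eigenvalues of a kernel together with the output coefficients. Under gradient flow no eigenvalue falls below its initial value, and the known generalization bounds contain a saturation term set by the initial spectrum. We ask whether one pass of stochastic gradient descent (SGD) makes the model forget that spectrum. For eigenvalues $\lambda_j\asymp j^{-\gamma}$ and step sizes of order $\sqrt{\ln n/n}$, the answer changes at $\gamma=2$. If $\gamma>2$, averaged SGD on the two-layer model erases the irrelevant eigenvalues and attains the oracle rate, with no saturation term and with the optimal logarithmic factor. If $\gamma\le2$, the saturation term survives, and we find its exact exponent. If $\gamma<2$, there is also an explicit critical step size above which the error blows up. The results hold for the discrete algorithm and for every uniformly bounded eigenbasis.

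## 1. Introduction

A kernel method generalizes well when its large eigenvalues sit on the directions that carry the target. A model that learns its features can repair a poor initial choice. Li and Lin (2024, 2025a) made this precise with the *diagonal adaptive kernel*, in which the eigenfunctions are fixed and the eigenvalues are trained. They showed that early-stopped gradient flow raises the eigenvalues of the signal components, and that it outperforms the fixed kernel on misaligned targets.

A poor kernel also gives too much weight to irrelevant directions, and gradient flow cannot repair this. A conservation law keeps every eigenvalue above its initial value. The model therefore fits noise wherever the initial kernel is large. Extra depth reduces the resulting term in the error bound but does not remove it.

SGD breaks the conservation law. In finite dimension its noise is known to drive irrelevant weights to zero, so one may expect it to erase an unhelpful initial kernel. A kernel, however, has infinitely many irrelevant weights. Each of them tends to shrink, but a few are temporarily amplified, and the tail of the spectrum provides an unlimited supply of candidates. This leads to the question studied here:

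> *Does SGD make the diagonal adaptive kernel forget its initial spectrum?*

### 1.1 Our Contributions

We analyze one pass of SGD over $n$ samples, with noise variance $\sigma^2$ and a constant step size $\eta$ given by $\sigma^2\eta^2n=\nu\ln n$.

*Forgetting for $\gamma>2$.* If $\nu>\gamma/(\gamma-2)$, the averaged iterate attains the oracle risk $\sum_j\min\{(\theta_j^*)^2,\ln n/n\}$, where $\theta_j^*$ are the coefficients of the target (Theorem 1). Compared with the bounds for gradient flow at any depth, this removes the saturation term and one logarithm. It also allows $n^{1-c}$ significant coefficients instead of $n^{1/2-c}$.

*Amplification for $\gamma\le2$.* The saturation term persists and is exactly of order
$$n^{-1+\frac1{2\gamma}+\frac{2-\gamma}{\gamma^2}\nu+o(1)},$$
as long as this exponent is negative (Theorem 2(i)).

*A sharp stability threshold.* For $\gamma<2$, put
$$\nu^*=\frac{\gamma(2\gamma-1)}{2(2-\gamma)}.$$
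The error stays bounded throughout training if $\nu<\nu^*$, and it reaches a positive power of $n$ if $\nu>\nu^*$ (Theorem 2). This happens although the initial kernel has finite trace and the step size tends to zero.

### 1.2 Related Works

*Adaptive kernels.* The model was introduced for sequence data by Li and Lin (2024) and for regression by Li and Lin (2025a). Li and Lin (2025b) and Huang et al. (2025) quantify how the learned spectrum improves during training. These analyses concern gradient flow.

*Noise in diagonal networks.* Pesme et al. (2021) and Even et al. (2023) showed that SGD shrinks the effective initialization of a diagonal linear network. HaoChen et al. (2021) proved sparse recovery from a large initialization under label noise. Their concave potential is the origin of the case $\rho<1$ of our Lemma 7. Pillaud-Vivien et al. (2022) connected label noise to the Lasso, and Chen et al. (2023) studied the collapse of weights under gradient noise. These are the closest works. They treat finitely many weights, so the threshold found here does not appear in them.

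*One-pass sparse regression.* Agarwal et al. (2012) and Steinhardt et al. (2014) obtain fast rates from a stream by explicit $\ell^1$ regularization. Ding et al. (2025) derive scaling laws for SGD on a quadratically parameterized model in which the data covariance follows a power law. In our setting the features are orthonormal, and the power law is in the initialization.

*Techniques.* The multiplicative form of the update goes back to exponentiated gradient methods (Kivinen and Warmuth, 1997; Amid and Warmuth, 2020). Lemma 9 uses the truncated second moment method familiar from the random energy model (Derrida, 1981). Appendix A.3 borrows from directed polymers the idea that a partition function follows its mean growth while its weights remain spread out (Carmona and Hu, 2002).

### 1.3 Notations

The norm $\|\cdot\|$ is that of $L^2(\mu)$ or of $\ell^2$. We write $L=\ln n$ and take $n$ to be large and even. Positive constants $C,c$ may change between occurrences. They, and the constants hidden in $\lesssim$ and $\asymp$, may depend on all fixed parameters but not on $n$, $j$ or $t$. An event holds *with high probability* (w.h.p.) if its probability is at least $1-Cn^{-c}$.

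## 2. Limitations of Gradient Flow

We observe i.i.d. samples from $y=f^*(x)+\varepsilon$ with $x\sim\mu$. The noise $\varepsilon$ is independent of $x$, centered and sub-Gaussian, with variance $\sigma^2>0$. The initial kernel and the target are
$$k(x,x')=\sum_{j\ge1}\lambda_je_j(x)e_j(x'),\qquad f^*=\sum_{j\ge1}\theta_j^*e_j,$$
where $(e_j)$ is orthonormal in $L^2(\mu)$. The diagonal adaptive kernel model is
$$f=\sum_{j\ge1}a_j\beta_je_j,\qquad a_j(0)=\lambda_j^{1/2},\quad\beta_j(0)=0. \tag{1}$$
Its learned eigenvalues are $a_j^2$, and its coefficients are $\theta_j=a_j\beta_j$. Define
$$\Phi(\delta)=\#\{j:|\theta_j^*|\ge\delta\},\qquad \Psi(\delta)=\sum_{j:\,|\theta_j^*|<\delta}(\theta_j^*)^2.$$

Li and Lin (2025a) train this model, with $D\ge0$ extra layers, by gradient flow on the empirical squared loss. They work under Assumptions 1 and 2 below, with the stronger requirement $\Phi(\delta)\lesssim\delta^{-(1-s_0)}$. For every $s>0$, their early-stopped estimator satisfies w.h.p.
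$$\|\hat f-f^*\|^2\lesssim\frac Ln\,\Phi\Big(\sqrt{L/n}\Big)+\Psi\big(L/\sqrt n\big)+n^{-1+\frac{1+s}{(D+2)\gamma}}. \tag{2}$$
We call the last term the *saturation term*. It reflects the conservation law $a_j^2-\beta_j^2=\lambda_j$, which forces $a_j^2\ge\lambda_j$.

**Example 1 (Saturation).** Take $D=0$ and the sequence model with observations $Y_j\sim N(\theta_j^*,\sigma^2/n)$. The flow obeys $\dot\theta_j=(a_j^2+\beta_j^2)(Y_j-\theta_j)$, so $|Y_j-\theta_j(t)|\le e^{-\lambda_jt}|Y_j|$. At the prescribed stopping time $t\asymp\sqrt n$, about $n^{1/(2\gamma)}$ components have fitted a constant fraction of their noise. The risk is at least of order $n^{-1+1/(2\gamma)}$, even when $f^*=0$.

Our benchmark is the oracle risk of thresholding (Donoho and Johnstone, 1994),
$$\mathcal R_n=\sum_{j\ge1}\min\Big\{(\theta_j^*)^2,\frac{\ln n}{n}\Big\},$$
which does not involve the eigenvalues.

**Example 2 (Misalignment).** For $p>0$ and $q\ge1$, let $\mathcal M(p,q)$ consist of the targets whose coefficients vanish outside the range of some injection $\ell$ with
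$$|\theta^*_{\ell(i)}|\le i^{-(p+1)/2},\qquad \ell(i)\le2i^q.$$
Then $\mathcal R_n\lesssim(L/n)^{p/(p+1)}$. The bound (2) covers this class for $p>1$, and gives $(L^2/n)^{p/(p+1)}$ plus the saturation term. The saturation term dominates when $p+1>(D+2)\gamma$.

## 3. Diagonal Adaptive Kernel Regression by SGD

We train the two-layer model (1) using each sample once. For $t=0,\dots,n-1$, let $r_t=y_t-f_t(x_t)$ and set
$$a_{j,t+1}=a_{j,t}+\eta r_te_j(x_t)\beta_{j,t},\qquad \beta_{j,t+1}=\beta_{j,t}+\eta r_te_j(x_t)a_{j,t}. \tag{3}$$
The step size and the estimator are
$$\eta=\sqrt{\frac{\nu\ln n}{\sigma^2n}},\qquad \bar f=\frac2n\sum_{n/2\le t<n}f_t=\sum_j\bar\theta_je_j,$$
where $\nu>0$ is fixed. There is no penalty, and the initialization does not depend on $n$.

**Assumption 1.** We have $\sup_j\|e_j\|_\infty<\infty$, and $\lambda_j\asymp j^{-\gamma}$ for some $\gamma>1$.

**Assumption 2.** The target $f^*$ is bounded. There are $B,\kappa>0$ and $s_0\in(0,1)$ such that, for all $\delta\in(0,1]$,
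$$\Phi(\delta)\le B\delta^{-(2-s_0)},\qquad |\theta_j^*|<\delta\ \text{ whenever } j>B\delta^{-\kappa}.$$

Assumption 2 is weaker than its counterpart in Li and Lin (2025a), which forces $\theta^*\in\ell^1$ and hence a bounded target.

**Theorem 1.** *Under Assumptions 1 and 2, let $\gamma>2$ and $\nu>\gamma/(\gamma-2)$. Then w.h.p.*
$$\|\bar f-f^*\|^2\lesssim\mathcal R_n+\frac1n.$$

### 3.1 Slowly Decaying Spectra

For $\gamma\le2$, define
$$\zeta=1-\frac1{2\gamma}-\frac{2-\gamma}{\gamma^2}\,\nu.$$
If $\gamma=2$, then $\zeta=3/4$. If $\gamma<2$, then $\zeta$ has the sign of $\nu^*-\nu$.

**Theorem 2.** *Under Assumptions 1 and 2, let $1<\gamma\le2$.*

*(i) Suppose $\zeta>0$. For every $s>0$, w.h.p. $\max_{t\le n}\|f_t-f^*\|\le C$ and*
$$\|\bar f-f^*\|^2\lesssim\mathcal R_n+n^{-\zeta+s}.$$
*If moreover $\mathcal R_n\lesssim n^{-\zeta'}$ for some $\zeta'>\zeta$, then w.h.p.*
$$\|\bar f-f^*\|^2\ge n^{-\zeta-s}.$$

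*(ii) Suppose $\zeta<0$. There is $c>0$ such that w.h.p.*
$$\max_{t\le n}\|f_t-f^*\|\ge n^{c}.$$

The lower bounds hold for each admissible eigenbasis and target, including $f^*=0$. Theorem 1 is proved in Section 4 and Theorem 2 in Appendix A.

### 3.2 Discussions

#### 3.2.1 Benefits of Stochastic Gradients

**Corollary 3.** *Under Assumption 1, let $\gamma>2$ and $\nu>\gamma/(\gamma-2)$. For every $p>0$, $q\ge1$ and every bounded $f^*\in\mathcal M(p,q)$, w.h.p.*
$$\|\bar f-f^*\|^2\lesssim(\ln n/n)^{p/(p+1)}.$$
*For $p>1$, $q>1$ and Gaussian noise, this rate is minimax optimal over $\mathcal M(p,q)$, including the logarithm.*

In contrast, if $\gamma\le2$ and $p+1>2\gamma$, Theorem 2 shows that every $\nu$ with $\zeta>0$ misses this rate by a power of $n$.

The threshold suggests a simple remedy. Initializing with $a_j(0)=\lambda_j$ replaces $\gamma$ by $2\gamma>2$. With this change and $\nu>\gamma/(\gamma-1)$, Theorem 1 applies to every kernel satisfying Assumption 1.

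#### 3.2.2 Learning and Forgetting the Eigenvalues

Let $\bar\lambda_j=\frac2n\sum_{n/2\le t<n}a_{j,t}^2$ be the averaged learned eigenvalue.

**Proposition 4.** *For every $s>0$ there is $\delta>0$ such that the following hold w.h.p.*

- *Signal components. In the setting of Theorem 1 or Theorem 2(i), $\bar\lambda_j\ge|\theta_j^*|-C\eta$ for all $j$.*
- *Noise components, $\gamma>2$. In the setting of Theorem 1, for all $t\le n$,*
$$\sum_{j:\,|\theta_j^*|<\delta\eta}a_{j,t}^2\le n^{-(1-2/\gamma)\nu t/n+s}.$$
- *Noise components, $\gamma\le2$. In the setting of the lower bound in Theorem 2(i), at least $n^{1-\zeta-s}$ indices satisfy $\max(\lambda_j,|\theta_j^*|)\le2\eta/L^2$ and $\bar\lambda_j\ge c\eta$.*

Thus, for $\gamma>2$, the whole irrelevant part of the kernel vanishes in trace, including eigenvalues that start at order one. For $\gamma\le2$, SGD creates many spurious eigenvalues of order $\eta$.

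#### 3.2.3 Origin of the Threshold

The following heuristic explains the exponents; the proofs do not rely on it. Put $\varsigma=\sigma^2\eta^2t$. For a small irrelevant component, $a_j\pm\beta_j$ behaves like
$$\lambda_j^{1/2}\exp(\pm B_\varsigma-\varsigma/2),$$
where $B$ is a Brownian motion. Each such process tends to zero. However, the expected number of them above the level $\sqrt\eta$ is of order
$$\eta^{-1/\gamma}\,\mathbb E\exp\Big(\frac2\gamma\big(B_\varsigma-\varsigma/2\big)\Big)=\eta^{-1/\gamma}\exp\Big(\frac{2-\gamma}{\gamma^2}\varsigma\Big).$$
This decays exactly when $\gamma>2$, that is, when $\sum_j\sqrt{\lambda_j}<\infty$. The loss pushes a component back once it reaches this level, and each such component adds about $\eta^2$ to the error. Stability ends when there are about $\eta^{-2}$ of them.

#### 3.2.4 Choice of the Step Size

To apply Theorem 1, one needs only $\gamma$ and a lower bound on $\sigma$. No parameter of the target enters the algorithm.

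For $\gamma<2$, Theorem 2 can also be read with the step size given. It then places the breakdown at about
$$\frac{\gamma(2\gamma-1)}{2-\gamma}\cdot\frac{\ln(1/\eta)}{\sigma^2\eta^2}$$
steps, so a smaller step only postpones it. The responsible components lie far out in the spectrum. For $\gamma=3/2$ we have $\nu^*=3$, and our proof uses indices near $n^{11/3}$. A simulation with few basis functions may therefore miss the effect.

#### 3.2.5 Comparison with Previous Works

- **Initialization.** The sparse recovery guarantees of Vaškevičius et al. (2019) and Zhao et al. (2022) use a small initialization to keep noise components small. Here the initialization is fixed, and training removes them.
- **Number of signal components.** Fresh samples make the mean update exactly diagonal. We need no control of the empirical Gram matrix, which is why the restriction to $n^{1/2-c}$ significant coefficients disappears.
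- **Scope.** We use averaging and independent noise of positive variance. Our failure probability is $Cn^{-c}$, whereas that of (2) is $Cn^{-2}$. We do not treat SGD with extra layers or the critical value $\nu=\nu^*$. Theorem 2(ii) does not describe the trajectory after the blow-up.

## 4. Proofs

The update is multiplicative in suitable coordinates, and powers of these coordinates give supermartingales. A large power bounds each weight. The power $-1$ controls the averaged error of each coefficient. A power near $2/\gamma$ controls all noise components together.

We may assume $|\varepsilon|\le L$. Indeed, after enlarging the probability space, choose an event of probability $n^{-3}$ that contains $\{|\varepsilon|>L\}$ and is independent of $x$. On this event replace $\varepsilon$ by its conditional mean, which is $O(\sqrt L)$. The new noise is centered, its absolute moments do not increase, and the two samples agree with probability at least $1-n^{-2}$. The variance changes by $O(Ln^{-3})$, which all error terms below absorb, so we keep writing $\sigma^2$ for it.

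### 4.1 Explicit Form of the Iteration

Put $z_{j,t}=\eta r_te_j(x_t)$ and $\Delta_t=\theta^*-\theta_t$. Suppressing indices, define
$$u=\frac{a+\beta}2,\qquad v=\frac{a-\beta}2,\qquad w=u^2+v^2,\qquad m=2uv.$$
Then $\theta=u^2-v^2$, $w^2=\theta^2+m^2$ and $a^2\le2w$. Initially $u_j=v_j=\sqrt{\lambda_j}/2$. With a prime denoting the next iterate, (3) becomes
$$u'=(1+z)u,\qquad v'=(1-z)v,\qquad m'=(1-z^2)m, \tag{4}$$
$$w'=(1+z^2)w+2z\theta,\qquad\theta'=(1+z^2)\theta+2zw. \tag{5}$$
The sum $W_t=\sum_jw_{j,t}$ is finite at every step, and $\|f_t\|_\infty\le CW_t$.

Let $\mathbb E_t$ denote expectation given the samples before step $t$. Orthonormality and the independence of the noise give
$$\mathbb E_tz_{j,t}=\eta\Delta_{j,t},\qquad \sigma^2\eta^2\le\mathbb E_tz_{j,t}^2\le\eta^2\big(\sigma^2+C\|\Delta_t\|^2\big). \tag{6}$$

### 4.2 Component Partition

For a small constant $\delta>0$, let
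$$S=\{j:|\theta_j^*|\ge\delta\eta\},\qquad R=S^{\complement}.$$
Assumption 2, the Cauchy–Schwarz inequality and a dyadic summation give, respectively,
$$|S|\le C\eta^{-2+s_0},\qquad\|\theta_S^*\|_1\le C\eta^{-1+s_0/2},\qquad\|\theta_R^*\|^2\le C\eta^{s_0}. \tag{7}$$

Fix $c_0\in(0,1/2)$, to be taken small, and put $K_0=61\|\theta^*\|+60\|\lambda\|+1$. Define
$$\tau=n\wedge\min\{t:W_t>\eta^{-1+c_0}\ \text{ or }\ \|\Delta_t\|>K_0\}.$$
For $t<\tau$ we have $|z_{j,t}|\le C\eta^{c_0}$ and $\mathbb E_tz_{j,t}^2\le C\eta^2$. By (4), up to time $\tau$ both $u_j$ and $v_j$ are positive, and $u_jv_j\le\lambda_j/4$.

Write $g(\rho)=\rho(\rho-1)/2$. For $t<\tau$ and $|\rho|\le L^2$, Taylor's formula and (6) yield
$$\mathbb E_t(1\pm z_{j,t})^\rho=1\pm\rho\eta\Delta_{j,t}+g(\rho)\big(1+O(n^{-c})\big)\mathbb E_tz_{j,t}^2. \tag{8}$$

Finally, set $\rho_0=2/\gamma$ and
$$\omega(\vartheta)=\frac{\rho_0}4+g(\rho_0)\nu\vartheta=\frac1{2\gamma}+\frac{2-\gamma}{\gamma^2}\nu\vartheta .$$
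Note that $\omega(0)<1/2$, and that $\omega(1)=1-\zeta$ when $\gamma\le2$.

### 4.3 Supermartingale Bounds

**Lemma 5.** *Let $K$ be a sufficiently large constant. With probability at least $1-C/n$, for all $t\le\tau$,*
$$w_{j,t}\le60\big(|\theta_j^*|+\lambda_j\big)+C\eta L\quad\text{for all }j, \tag{9}$$
$$\Big|\eta\sum_{i<t}\Delta_{j,i}\Big|\le CL\quad\text{for all }j\le n^K. \tag{10}$$

*Proof.* Fix $j\le n^K$. Put $\rho=(K+3)L$ and $h^2=|\theta_j^*|+\lambda_j+C_1\rho\eta$, and let $t<\tau$.

If $u_{j,t}\ge h$, then $v_{j,t}^2\le\lambda_j/16$, so $\Delta_{j,t}\le-C_1\rho\eta$. For $C_1$ large, (8) then gives $\mathbb E_tu_{j,t+1}^\rho\le u_{j,t}^\rho$. If $u_{j,t}<h$, then $u_{j,t+1}\le2h$. Therefore
$$u_{j,t\wedge\tau}^\rho+(n-t)(2h)^\rho$$
is a nonnegative supermartingale. By Ville's inequality (Lemma 10),
$$\mathbb P\Big(\max_{t\le\tau}u_{j,t}>2eh\Big)\le(n+1)e^{-\rho}\le2n^{-K-2}.$$
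The same holds for $v_j$. Since $8e^2<60$, a union bound proves (9) for $j\le n^K$.

For $j>n^K$, Assumption 2 gives $|\theta_j^*|\le\eta$, and so $\theta_{j,t}\Delta_{j,t}\le\eta w_{j,t}$. By (5) and (6), $\mathbb E_tw_{j,t+1}\le(1+C\eta^2)w_{j,t}$ for $t<\tau$, with $C$ independent of $K$. Ville's inequality gives
$$\mathbb P\Big(\max_{t\le\tau}\sum_{j>n^K}w_{j,t}>\eta\Big)\le C\eta^{-1}n^{C-K(\gamma-1)}\le\frac1n$$
for $K$ large. This completes (9).

For (10), apply (8) with $\rho=-1$. It shows that
$$\frac{u_{j,0}}{u_{j,t}}\exp\Big(\eta\sum_{i<t}\Delta_{j,i}-C\eta^2t\Big),$$
stopped at $\tau$, is a supermartingale starting at one. It stays below $n^{K+1}$ with probability at least $1-n^{-K-1}$. We have $u_{j,t}\le C$ by (9), $u_{j,0}\ge cn^{-K\gamma/2}$, and $\eta^2t\le CL$. Hence $\eta\sum_{i<t}\Delta_{j,i}\le CL$. Using $v_j$ gives the opposite inequality, and a union bound finishes the proof. ∎

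We take $K$ large enough that $\{j\le n^K\}$ contains $S$ and every $j$ with $\lambda_j\ge\eta$.

**Lemma 6.** *There is $c>0$ such that w.h.p. $\sum_{t<\tau}\|\Delta_t\|^2\le n^{1-c}$.*

*Proof.* Write $\|\Delta_t\|^2=\langle\theta^*,\Delta_t\rangle-\langle\theta_t,\Delta_t\rangle$. For $t<\tau$, (5) and (6) give
$$\mathbb E_tW_{t+1}-W_t\le C\eta^{1+c_0}+2\eta\langle\theta_t,\Delta_t\rangle.$$
Summing and using $W_\tau\ge0$, we obtain
$$-\mathbb E\sum_{t<\tau}\langle\theta_t,\Delta_t\rangle\le C/\eta+Cn\eta^{c_0}.$$
On the event of Lemma 5, (7) and $L/\eta\asymp n\eta$ give
$$\sum_{t<\tau}\langle\theta^*,\Delta_t\rangle\le\frac{CL}\eta\|\theta_S^*\|_1+nK_0\|\theta_R^*\|\le Cn\eta^{s_0/2}.$$
Off that event, the same sum is at most $Cn$. Thus $\mathbb E\sum_{t<\tau}\|\Delta_t\|^2\le Cn^{1-2c}$ for some $c>0$, and Markov's inequality applies. ∎

**Lemma 7.** *Fix $\rho,s>0$ and let $\delta$ be sufficiently small. Let $J\subseteq R$ and $T\le n$ be deterministic, and put $V_{j,t}=u_{j,t}^\rho+v_{j,t}^\rho$. Then w.h.p.*
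$$\sum_{j\in J}V_{j,t}\le n^{g(\rho)\nu t/n+s}\sum_{j\in J}\lambda_j^{\rho/2}\qquad\text{for all }t\le\tau. \tag{11}$$
*If $\rho\ge1$, then also w.h.p.*
$$\#\Big\{j\in J:\max_{t\le T\wedge\tau}w_{j,t}>\frac\eta{L^2}\Big\}\le n^{g(\rho)\nu T/n+s}\sum_{j\in J}\Big(\frac{\lambda_j}\eta\Big)^{\rho/2}. \tag{12}$$

*Proof.* The numbers $\theta_j=u_j^2-v_j^2$ and $u_j^\rho-v_j^\rho$ have the same sign. So for $j\in R$,
$$\Delta_j(u_j^\rho-v_j^\rho)\le\delta\eta V_j.$$
By (6) and (8), for $t<\tau$ we have $\mathbb E_tV_{j,t+1}\le e^{\chi_t}V_{j,t}$, where
$$\chi_t=g(\rho)\sigma^2\eta^2+\rho\delta\eta^2+C\eta^2\big(n^{-c}+\|\Delta_t\|^2\big).$$
Hence $\widetilde V_{j,t}=V_{j,t}\exp(-\sum_{i<t}\chi_i)$, stopped at $\tau$, is a nonnegative supermartingale. On the event of Lemma 6, and for $\delta$ small,
$$\exp\Big(\sum_{i<t}\chi_i\Big)\le n^{g(\rho)\nu t/n+s/2}\qquad(t\le\tau).$$
Ville's inequality applied to $\sum_{j\in J}\widetilde V_{j,t}$ now proves (11).

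Let $\rho\ge1$, so that $g(\rho)\ge0$. On the same event, any index counted in (12) satisfies
$$\max_{t\le\tau}\widetilde V_{j,t}\ge\big(\eta/(2L^2)\big)^{\rho/2}n^{-g(\rho)\nu T/n-s/2}.$$
By Ville's inequality, this has probability at most $CL^\rho(\lambda_j/\eta)^{\rho/2}n^{g(\rho)\nu T/n+s/2}$. Sum over $j$ and apply Markov's inequality. ∎

**Proposition 8 (Stability).** *Let $\vartheta\in(0,1]$ satisfy $\omega(\vartheta)<1$. If $c_0$ is sufficiently small, then w.h.p. $\tau\ge\vartheta n$ and $\|\Delta_t\|\le K_0$ for all $t\le\vartheta n$.*

*Proof.* Put $\widetilde w_{j,t}=\min(w_{j,t},C\eta L)$ with $C$ large. By (9), for $t\le\tau$,
$$w_{j,t}\le60\big(|\theta_j^*|\mathbf 1_{j\in S}+\lambda_j\big)+\widetilde w_{j,t}. \tag{13}$$
Take $\rho\in(\rho_0,2)$ close to $\rho_0$. Then $\sum_j\lambda_j^{\rho/2}<\infty$ and $\widetilde w_j\le(C\eta L)^{1-\rho/2}V_j$. For any prescribed $s>0$ and $\delta$ small, (11) therefore gives w.h.p., for all $t\le\tau$,
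$$\sum_{j\in R}\widetilde w_{j,t}\le\eta\,n^{\omega(t/n)+s},\qquad\sum_{j\in R}\widetilde w_{j,t}^2\le n^{-1+\omega(t/n)+s}. \tag{14}$$

Since $\omega$ is affine, it is bounded away from one on $[0,\vartheta]$. Choose $s$ smaller than this gap. By (7) and (14), there is $c>0$, independent of $c_0$, such that for $t\le\tau\wedge\vartheta n$,
$$\sum_j\widetilde w_{j,t}\le\eta^{-1}n^{-c},\qquad\sum_j\widetilde w_{j,t}^2\le n^{-c}.$$
For $c_0$ small, (7) and (13) now give $W_t<\eta^{-1+c_0}$ and $\|\Delta_t\|\le\|\theta^*\|+\|w_t\|<K_0$ at all these times. If $\tau<\vartheta n$, the bounds hold at $t=\tau$, contradicting the definition of $\tau$. ∎

### 4.4 Proof of Theorem 1

For $\gamma>2$ the function $\omega$ is decreasing, so Proposition 8 gives $\tau=n$ w.h.p.

*Signal components.* Apply (10) at times $n/2$ and $n$. This gives
$$|\bar\theta_j-\theta_j^*|\le\frac{CL}{\eta n}\le C\eta\qquad(j\le n^K). \tag{15}$$

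*Noise components.* Take $\rho\in(\rho_0,1)$ close to $\rho_0$. We have $\sum_Rw_j\le(\sum_RV_j)^{2/\rho}$ and $2g(\rho)/\rho=\rho-1$. For any prescribed $s>0$ and $\delta$ small, (11) gives w.h.p.
$$2\sum_{j\in R}w_{j,t}\le n^{-(1-2/\gamma)\nu t/n+s}\qquad(t\le n). \tag{16}$$
Since $(1-2/\gamma)\nu>1$, we may choose $s$ so that the right side is at most $n^{-1/2}$ for $t\ge n/2$. Hence $\|\bar\theta_R\|^2\le1/n$.

*Generalization error.* Combining the two parts and using $\eta^2\asymp L/n$,
$$\|\bar f-f^*\|^2\le C\eta^2|S|+2\|\theta_R^*\|^2+\frac2n\lesssim\mathcal R_n+\frac1n .\qquad∎$$

## Appendix A. Proof for Slowly Decaying Spectra

Throughout this appendix $\gamma\le2$, so $1\le\rho_0<2$.

### A.1 Components Lifted by the Noise

Fix $\vartheta\in(0,1]$ with $\omega(\vartheta)<1$, and let $T=\lfloor\vartheta n\rfloor$. By Proposition 8, $\tau\ge T$ w.h.p. For a real number $b$ with $\rho_0b<\omega(\vartheta)$, define
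$$d=\Big(\rho_0-\frac12\Big)\nu\vartheta-b,\qquad\alpha=\rho_0\Big(\frac14+d\Big),\qquad J_b=\{j:n^\alpha<j\le2n^\alpha\}.$$
Direct substitution gives
$$\sqrt{\lambda_j/\eta}=n^{-d+o(1)}\quad(j\in J_b),\qquad\alpha-\frac{\rho_0^2\nu\vartheta}2=\omega(\vartheta)-\rho_0b>0. \tag{17}$$

**Lemma 9.** *For every $s>0$, w.h.p. at least $n^{\omega(\vartheta)-\rho_0b-s}$ indices $j\in J_b$ satisfy*
$$\ln\frac{u_{j,T}}{\sqrt\eta}-\eta\sum_{t<T}\Delta_{j,t}\ge(b-s)L. \tag{18}$$

*Proof.* Put $\nu'=\nu\vartheta$ and $\xi_j=\eta\sum_{t<T}\varepsilon_te_j(x_t)$. These sums do not depend on the iterates.

*Step 1: reduction to $\xi_j$.* For $t<\tau$, let $D_t=\ln(1+z_{j,t})-\eta\varepsilon_te_j(x_t)$. Expanding the logarithm and using (6), we get $|D_t|\le C\eta^{c_0}$ and
$$\Big|\mathbb E_tD_t-\eta\Delta_{j,t}+\frac{\sigma^2\eta^2}2\Big|+\mathbb E_tD_t^2\le C\eta^2\big(\|\Delta_t\|^2+\eta^{c_0}\big).$$
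On the event of Lemma 6, the right side sums to at most $n^{-c}$. By Freedman's inequality (Lemma 11), the probability that this event holds and $|\sum_{t<T\wedge\tau}(D_t-\mathbb E_tD_t)|>1$ is at most $2\exp(-n^{c})$. A union bound shows that w.h.p., for all $j\in J_b$,
$$\ln u_{j,T}-\eta\sum_{t<T}\Delta_{j,t}=\ln u_{j,0}+\xi_j-\frac{\nu'L}2+O(1). \tag{19}$$

*Step 2: counting large values of $\xi_j$.* For $j\ne k$ and fixed real $h,h'$, orthonormality gives
$$\mathbb Ee^{h\xi_j+h'\xi_k}=\Big(1+\frac{\sigma^2\eta^2(h^2+h'^2)}2+O(\eta^3)\Big)^T=\big(1+O(n^{-1/3})\big)n^{\nu'(h^2+h'^2)/2}. \tag{20}$$
For a small $s'>0$, define
$$X_j=n^{-\nu'\rho_0^2/2}e^{\rho_0\xi_j}\,\mathbf 1\{|\xi_j-\rho_0\nu'L|\le s'L\}.$$
Chernoff's bound, using (20) with $h=\rho_0\pm s'/\nu'$ and $h'=0$, shows that the indicator removes $O(n^{-s'^2/(2\nu')})$ from the mean. Consequently
$$\mathbb EX_j=1+O(n^{-c}),\qquad\mathbb EX_jX_k\le1+O(n^{-c}),\qquad X_j\le n^{\nu'\rho_0^2/2+2s'}.$$
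By (17), the average of $X_j$ over $J_b$ has variance $O(n^{-c})$ when $s'$ is small. So w.h.p. this average is at least $1/2$. Then at least $n^{\omega(\vartheta)-\rho_0b-3s'}$ of the $X_j$ are nonzero.

For these indices, (17) and (19) bound the left side of (18) from below by
$$\big(-d+\rho_0\nu'-s'-\nu'/2-o(1)\big)L=(b-s'-o(1))L.$$
Taking $s'\le s/3$ finishes the proof. ∎

For $T'\le T$, call $j$ *quiet until $T'$* if $|\theta_j^*|<\eta/L^2$ and $w_{j,t}\le\eta/L^2$ for all $t\le T'$. Such an index satisfies
$$\lambda_j\le2\eta/L^2,\qquad\eta\sum_{t<T'}|\Delta_{j,t}|\le1. \tag{21}$$
Fix $\rho\ge1$ and $s>0$. By (12) and (17), w.h.p. the number of indices in $J_b$ that are not quiet until $T'$ is at most
$$\Phi(\eta/L^2)+n^{\alpha-\rho d+g(\rho)\nu T'/n+s}. \tag{22}$$

### A.2 Proof of Theorem 2(i)

Here $\omega(1)=1-\zeta<1$. By Proposition 8, w.h.p. $\tau=n$ and $\max_{t\le n}\|\Delta_t\|\le K_0$.

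*Upper bound.* The estimate (15) still holds. Apply it on $S$ and on the $O(\eta^{-1/\gamma})$ indices with $\lambda_j\ge\eta$. On the remaining indices, use $|\theta_{j,t}|\le w_{j,t}$ together with (13) and (14). Since $\omega$ is nondecreasing,
$$\|\bar f-f^*\|^2\lesssim\eta^2|S|+\eta^{2-1/\gamma}+\|\theta_R^*\|^2+\sum_{\lambda_j<\eta}\lambda_j^2+n^{-\zeta+s}\lesssim\mathcal R_n+n^{-\zeta+s}.$$

*Lower bound.* Take $\vartheta=1$ and a small $b>0$. By Lemma 9 with $s=b/2$, w.h.p. at least $n^{1-\zeta-3b}$ indices of $J_b$ satisfy (18) with right side $bL/2$.

We show that most of them are quiet until $n/2$. First,
$$\Phi(\eta/L^2)\le CL^3n\mathcal R_n\le n^{1-\zeta'+o(1)}.$$
Second, take $\rho=\rho_0+1/2$ and $T'=n/2$ in (22). Since $\rho_0\ge1$,
$$\alpha-\rho d+\frac{g(\rho)\nu}2=\omega(1/2)+\frac b2-\frac\nu4\Big(\rho_0-\frac12\Big)+\frac\nu{16}\le1-\zeta+\frac b2-\frac\nu{16}.$$
For $b$ small, both terms of (22) are therefore $o(n^{1-\zeta-3b})$.

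So at least $\frac12n^{1-\zeta-3b}$ indices satisfy (18) and are quiet until $n/2$. For each of them, (9) and (21) give $u_{j,n}^2\le C\eta L$. Then (18) and (21) imply
$$-\eta\sum_{n/2\le t<n}\Delta_{j,t}\ge\frac{bL}2-O(\ln L),$$
and hence
$$\bar\theta_j-\theta_j^*\ge c\eta. \tag{23}$$
Summing the squares gives $\|\bar f-f^*\|^2\ge cn^{-\zeta-3b}$. As $b$ can be arbitrarily small, the claim follows. ∎

### A.3 Proof of Theorem 2(ii)

Now $\rho_0>1$, and $\omega(\vartheta_*)=1$ for some $\vartheta_*<1$. Fix $\rho_1\in(1,\rho_0)$ and a small $\epsilon>0$. Write $U_{j,t}=|u_{j,t}|/\sqrt\eta$.

We use the stable regime up to just before time $\vartheta_*n$. After that, individual steps need not be small, and we rely on convexity.

*Stage 1: the state before the critical time.* Choose $\vartheta<\vartheta_*$ with $\omega(\vartheta)=1-\epsilon$, and let $T=\lfloor\vartheta n\rfloor$. Apply Lemma 9 with
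$$b=-\frac{5\epsilon}{\rho_0-\rho_1},\qquad s=\frac\epsilon2.$$
It yields at least $n^{1-3\epsilon/2+\rho_0|b|}\ge n^{1+3\epsilon}$ indices satisfying (18). By Assumption 2 and (22) with $\rho=\rho_0$, at most $2n$ of them fail to be quiet until $T$. By (21), the quiet ones have $U_{j,T}\ge n^{b-\epsilon}$.

Let $J$ consist of the first $\lceil n^{1-2\epsilon+\rho_0|b|}\rceil$ of these quiet indices, and put $Z_t=\sum_{j\in J}U_{j,t}^{\rho_1}$. Then w.h.p.
$$Z_T\ge n^{1+\epsilon},\qquad|J|\le n^{1+C_1\epsilon},\qquad C_1=\frac{10}{\rho_0-\rho_1}. \tag{24}$$
The set $J$ is determined by the first $T$ samples. In Stage 2 we condition on these samples and assume (24).

*Stage 2: the weights become large.* We claim that w.h.p.
$$\max_{t\le n}\|w_t\|>n^{\epsilon/4}. \tag{25}$$
Define
$$\tau_1=n\wedge\min\{t\ge T:\|w_t\|>n^{\epsilon/4}\ \text{ or }\ Z_t<n^{1+\epsilon}/2\}.$$
For $T\le t<\tau_1$ we have
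$$\sum_{j\in J}U_{j,t}^4\le\frac{\|w_t\|^2}{\eta^2}\le n^{1+\epsilon/2}\le Z_t.$$
Since $U^{2\rho_1}\le U^{\rho_1}+U^4$, the probability weights $\pi_j=U_{j,t}^{\rho_1}/Z_t$ satisfy
$$\sum_{j\in J}\pi_j^2\le\frac2{Z_t}\le4n^{-1-\epsilon}. \tag{26}$$

Because $\rho_1>1$, there is $c_1>0$ such that $|1+z|^{\rho_1}\ge1+\rho_1z+c_1\min(z^2,1)$ for all real $z$. By (4), it follows that $Z_{t+1}\ge Z_t(1+X_t+Y_t)$, where
$$X_t=\rho_1\eta r_t\sum_{j\in J}\pi_je_j(x_t),\qquad Y_t=c_1\eta^2\min(r_t^2,1)\sum_{j\in J}\pi_je_j(x_t)^2.$$

Before $\tau_1$ we have $\mathbb E_tr_t^2\le Cn^{\epsilon/2}$. The Cauchy–Schwarz inequality, orthonormality and (26) give
$$\mathbb E\sum_{T\le t<\tau_1}|X_t|\le Cn\eta\,n^{\epsilon/4}\,n^{-(1+\epsilon)/2}\le C\sqrt L\,n^{-\epsilon/4}.$$

Next, $0\le Y_t\le C\eta^2$. If $\varepsilon'$ is an independent copy of $\varepsilon$, then for every real $h$,
$$\mathbb E\min\{(\varepsilon+h)^2,1\}\ge\tfrac14\,\mathbb E\min\{(\varepsilon-\varepsilon')^2,1\}\ge c.$$
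Thus $\mathbb E_tY_t\ge c_2\eta^2$, with $c_2>0$ independent of $\epsilon$. The stopped martingale $\sum_t(Y_t-\mathbb E_tY_t)$ has variance at most $Cn\eta^4$.

By the inequalities of Markov and Doob, w.h.p. both $\sum_t|X_t|$ and the largest absolute value of this martingale are at most $1/10$. On that event $\ln(1+X_t+Y_t)\ge Y_t-Y_t^2-2|X_t|$, and so
$$Z_t\ge\tfrac23\,Z_T\exp\big(c_2\eta^2(t-T)\big)\qquad(T\le t\le\tau_1).$$
In particular, the condition on $Z_t$ in the definition of $\tau_1$ is never triggered.

If (25) fails on this event, then $\tau_1=n$. Hence $Z_n\ge n^{1+c_3}$, where $c_3=c_2\nu(1-\vartheta_*)/\sigma^2$ does not depend on $\epsilon$. But also
$$Z_n\le|J|+\sum_{j\in J}U_{j,n}^4\le2n^{1+C_1\epsilon}.$$
For $\epsilon<c_3/C_1$ this is a contradiction, which proves (25).

*Stage 3: large weights force a large error.* We first show that every coordinate satisfies
$$(m')^2\le m^2+2z^6\big(\theta^2+(\theta')^2\big). \tag{27}$$
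If $|z|\le1$, then $|m'|\le|m|$ by (4). If $|z|>1$, the second identity in (5) gives $w\le|z|(|\theta|+|\theta'|)$. Hence $|m'|\le z^2w\le|z|^3(|\theta|+|\theta'|)$. Both cases imply (27).

Let $M=n^{\epsilon/24}$. The sum $\sum_{t<n}\eta^2r_t^2\mathbf 1\{\|\Delta_t\|\le M\}$ has mean at most $CLM^2$, so w.h.p. it is at most $M^3$. Suppose that, in addition, $\|\Delta_t\|\le M$ for all $t\le n$. Summing (27) over coordinates and time gives, for all $t\le n$,
$$\|w_t\|^2=\|\theta_t\|^2+\|m_t\|^2\le CM^2+CM^2\sum_{i<n}(\eta r_i)^6\le CM^{11}<n^{\epsilon/2}.$$
This contradicts (25). Therefore $\max_{t\le n}\|f_t-f^*\|>n^{\epsilon/24}$ w.h.p. ∎

## Appendix B. Other Proofs

### B.1 Proof of Corollary 3

For $f^*\in\mathcal M(p,q)$ we have $\Phi(\delta)\le\delta^{-2/(p+1)}$, and $|\theta_j^*|\ge\delta$ implies $j\le2\delta^{-2q/(p+1)}$. So Assumption 2 holds. With $N=\lfloor(n/L)^{1/(p+1)}\rfloor$,
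$$\mathcal R_n\lesssim NL/n+N^{-p}\lesssim(L/n)^{p/(p+1)}.$$
Theorem 1 gives the upper bound.

The lower bound is the standard Fano argument (Tsybakov, 2009, Chapter 2). Let $Q=\lfloor N^{q-1}\rfloor$, and take $N$ disjoint blocks of $Q$ indices inside $(N,N+N^q]$. In each block place one coefficient equal to $c_*\sqrt{L/n}$, and set all other coefficients to zero. Assigning the ranks $N+1,\dots,2N$ to the nonzero coefficients shows that these targets lie in $\mathcal M(p,q)$ when $c_*$ is small. They are uniformly bounded for $p>1$.

A Hamming ball of radius $N/2$ contains at most $2^NQ^{N/2}$ of the $Q^N$ placements. So there are at least $(\sqrt Q/2)^N\ge e^{cNL}$ placements that pairwise differ in at least $N/2$ blocks. Their squared distances are at least $c_*^2NL/n$, and the Kullback–Leibler divergences between the sample laws are at most $c_*^2NL/\sigma^2$. For $c_*$ small, Fano's inequality shows that every estimator has squared error at least of order $NL/n$, with probability at least $1/2$, at one of these targets. ∎

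### B.2 Proof of Proposition 4

In each setting $\tau=n$ w.h.p. Then $u_j,v_j>0$ throughout training, so $a_j^2\ge|\theta_j|$ and $\bar\lambda_j\ge|\bar\theta_j|$. The first statement follows from (15) for $j\le n^K$, and from $|\theta_j^*|\le\eta$ for larger $j$. The second follows from (16), since $a_j^2\le2w_j$. The third follows from (21) and (23), applied to the quiet indices found in Appendix A.2. ∎

## Appendix C. Auxiliary Results

**Lemma 10 (Ville's inequality).** *If $(M_t)$ is a nonnegative supermartingale and $x>0$, then $\mathbb P(\sup_tM_t\ge x)\le\mathbb EM_0/x$.*

**Lemma 11 (Freedman, 1975).** *Let $(D_t)_{t<T}$ be martingale differences with $|D_t|\le A$. For $x,V>0$,*
$$\mathbb P\Big(\Big|\sum_{t<T}D_t\Big|\ge x,\ \sum_{t<T}\mathbb E_tD_t^2\le V\Big)\le2\exp\Big(-\frac{x^2}{2(V+Ax)}\Big).$$
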